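# Testing independence between two random sets: the limit laws of the colocalization statistic and an exact criterion for its normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colocalization of two tagged molecules can be tested by comparing the overlap of two segmented images with the overlap expected under independence. Lavancier, Pécot, Zengzhen and Kervrann proved that this statistic is asymptotically normal when the images are stationary random sets with a finite range of dependence. We study its null distribution for all weakly mixing random sets, with no mixing rate and no condition on the covariances. Asymptotically, the statistic always contains an independent Gaussian term whose variance is a spectral integral, and it diverges in probability when this integral is infinite. For sets of positive entropy, the possible limit laws are exactly those with a non-degenerate Gaussian convolution factor. For large classes of models, including Boolean models with any grain distribution, we deduce that asymptotic normality holds if and only if the product of the two covariance functions is summable. The test then needs no truncation parameter.

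## 1 Introduction

### 1.1 Motivation from bio-imaging

In two-channel fluorescence microscopy, each channel is segmented into a binary image. An excess of overlap between the two foregrounds is read as a sign that the tagged molecules interact. Some overlap always occurs by chance, and its fluctuations depend on the spatial structure of each channel. When a channel contains objects of very different sizes, correlations may persist over long distances. Which distributions can the chance overlap then have, and exactly when is a Gaussian calibration correct?

### 1.2 Statistical formulation and existing results

Let $\Gamma_1,\Gamma_2$ be stationary random subsets of $\mathbb Z^d$, with coverage probabilities $p_1,p_2\in(0,1)$ and covariance functions $C_1,C_2$. They are observed in a window $\Omega_n$ of $n$ pixels, where $n$ runs through any increasing sequence. Windows are always assumed *regular*, that is, $|\partial\Omega_n|/n\to0$. Hence
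$$\gamma_n(h):=|\Omega_n\cap(\Omega_n-h)|/n\to1\qquad\text{for every }h\in\mathbb Z^d.$$
Let $\hat p_1,\hat p_2,\hat p_{12}$ be the fractions of $\Omega_n$ covered by $\Gamma_1$, $\Gamma_2$ and $\Gamma_1\cap\Gamma_2$. The GcoPS test of Lavancier et al. (2019) uses
$$\hat D_n=\hat p_{12}-\hat p_1\hat p_2,\qquad T_n=\frac{\sqrt n\,\hat D_n}{\big\{\sum_{\|h\|\le\delta}\hat C_1(h)\hat C_2(h)\big\}^{1/2}},$$
where $\hat C_i$ is a consistent estimator of $C_i$. Their Proposition 1, which we call the *GcoPS theorem*, states that $T_n\to\mathcal N(0,1)$ in law if the two sets are independent and $R$-dependent, $\delta\ge R$, and
$$S:=\sum_{h}C_1(h)C_2(h)>0 .$$

Three lines of work go beyond a finite range. The first assumes a rate of weak dependence (Bolthausen, 1982; Dedecker, 1998; El Machkouri et al., 2013). Such rates force summable covariances. The second allows long memory within a specific structure, such as linear processes (Giraitis and Surgailis, 1990; Robinson and Hidalgo, 1997) or functions of Gaussian processes (Betken and Dehling, 2021).

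The third line is the closest to ours. It obtains Gaussian limits for Fourier transforms of a single field under qualitative assumptions (Peligrad and Wu, 2010; Peligrad and Zhang, 2019), most recently under completely positive entropy (Björklund, 2026). For a plain sum, such assumptions are not enough: Herrndorf (1983) constructed an uncorrelated, strongly mixing sequence whose partial sums are tight without normalization.

None of these works gives a necessary condition for the normality of $\sqrt n\hat D_n$ for general random sets, or describes its limit laws when normality fails.

### 1.3 Contribution

Our main result, Proposition 1, shows that $\sqrt n\hat D_n$ has an asymptotic Gaussian convolution factor of explicit variance for *every* pair of independent weakly mixing sets. Proposition 2 shows that the other factor can be arbitrary. Proposition 3 deduces a necessary and sufficient condition for normality, and contains the GcoPS theorem.

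The proof reveals a sparse random sample of pixels and works conditionally on it. This "pinning" is a known way to reduce correlations (Montanari, 2008; Raghavendra and Tan, 2012). The bound in Lemma 1 is the analogue, for pinning, of one due to Eldan (2020), and is proved as in El Alaoui and Montanari (2022). We combine it with an entropy chain rule over random subsets, in the spirit of Kieffer (1975), and with martingale approximation (Gordin, 1969). Random centering was used by Peligrad (2020) to avoid mixing rates for Markov chains. That an inner product stays spread out under side information of small entropy is a theme of Chakrabarti and Regev (2012), for Gaussian vectors.

Section 2 states the results, Section 3 applies them to standard models, and Section 4 discusses their limitations. The proofs are in the appendices.

## 2 The results

### 2.1 Mathematical foundations

Put $X_x=\mathbf 1_{\Gamma_1}(x)-p_1$ and $Y_x=\mathbf 1_{\Gamma_2}(x)-p_2$. Let $F_i$ be the spectral measure of $C_i$ on the torus $[-\pi,\pi)^d$. Let $f_i$ be the density of its absolutely continuous part with respect to the uniform probability measure $d\lambda$. Integrals with no stated measure are taken against $d\lambda$.

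A stationary set is *weakly mixing* if, for all events $A$ and $B$, the averages of $|\mathbb P(A\cap(B+h))-\mathbb P(A)\mathbb P(B)|$ over $h$ in growing cubes tend to $0$. This requires no rate and allows singular spectral measures.

Let $(U_x)$ be i.i.d. uniform variables on $[0,1]$, independent of the sets. Revealing each pixel of $\Gamma_1$ with probability $t$ gives
$$\mathcal Z_t=\sigma\big(U_x,\;X_x\mathbf 1\{U_x\le t\}:x\in\mathbb Z^d\big),\qquad X^t_x=\mathbb E(X_x\mid\mathcal Z_t).$$
By Lemma 1, the residual $X-X^t$ has a spectral density $g_{1,t}$, which increases to a limit $g_1\le f_1$ as $t\downarrow0$. Thus $g_1$ is the part of the spectrum that a very sparse sample cannot predict. Define $g_2$ likewise, and set
$$\sigma^2=\int\big\{g_1f_2+(f_1-g_1)g_2\big\}\in[0,\infty].$$
The integrand equals $f_1f_2-(f_1-g_1)(f_2-g_2)$, so it is symmetric in the two sets.

The formula simplifies to $\sigma^2=\int f_1f_2$ when $\Gamma_1$ satisfies
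$$\|X_0^t\|_2\to0\quad\text{as }t\downarrow0,\tag{U}$$
because (U) is equivalent to $F_1=g_1\,d\lambda$. By Lemma 3, (U) holds for every set with a trivial tail $\sigma$-field, and for every set with completely positive entropy. It also holds for every *factor of i.i.d.*, that is, every translation-equivariant measurable function of an i.i.d. field. All these sets are weakly mixing. Our main result does not assume (U).

We write $\rho$ for the bounded Lipschitz distance between laws, defined by the 1-Lipschitz test functions bounded by 1. For random variables, $\rho$ is the distance between their laws.

**Proposition 1.** *Let $\Gamma_1,\Gamma_2$ be independent, stationary and weakly mixing. For every finite $v\in[0,\sigma^2]$ there are probability laws $\nu_n$ such that*
$$\rho\big(\sqrt n\hat D_n,\ \mathcal N(0,v)*\nu_n\big)\to0.\tag{2.1}$$
*Moreover:*

1. *If $\sigma^2=\infty$, then $\sup_{a}\mathbb P(|\sqrt n\hat D_n-a|\le r)\to0$ for every $r>0$.*
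2. *If $\sigma^2<\infty$, every subsequential limit law of $\sqrt n\hat D_n$ has the form $\mathcal N(0,\sigma^2)*\nu$. If also $\limsup n\,\mathbb E\hat D_n^2\le\sigma^2$, then $\sqrt n\hat D_n\to\mathcal N(0,\sigma^2)$ in law.*
3. *If both sets have positive entropy per pixel, then $\sigma^2>0$.*

In general, nothing can be said about $\nu$.

**Proposition 2.** *For every $d\ge1$ and $p\in(0,1/2]$ there are two independent factors of i.i.d., with $p_1=p_2=p$ and $0<\sigma^2\le p^2$, that have the following property. For every probability law $\nu$ on $\mathbb R$, the statistic $\sqrt n\hat D_n$ converges in law to $\mathcal N(0,\sigma^2)*\nu$ along some sequence of cubes.*

*Consequently, a law is the limit of $\sqrt n\hat D_n$ for some regular windows and some pair of independent weakly mixing sets of positive entropy if and only if it has the form $\mathcal N(0,v)*\nu$ with $v>0$.*

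**Remark 2.1.** Part 1 of Proposition 1 is much stronger than divergence of the variance, which could be caused by rare events alone. Herrndorf's example shows that (2.1) has no analogue for the sum of a single real-valued field. The Gaussian factor comes from pairing two independent fields.

### 2.2 The criterion and the implementation of the test

From now on, $\hat C_1(h)$ is the average of $\{\mathbf 1_{\Gamma_1}(x)-\hat p_1\}\{\mathbf 1_{\Gamma_1}(x+h)-\hat p_1\}$ over $x\in\Omega_n\cap(\Omega_n-h)$, and is $0$ if this set is empty. The same applies to $\hat C_2$. Define
$$\tilde S_n=\sum_{h\in\mathbb Z^d}\gamma_n(h)^2\,\hat C_1(h)\hat C_2(h),\qquad \tilde T_n=\frac{\sqrt n\,\hat D_n}{\tilde S_n^{1/2}}.$$
The estimator $\tilde S_n$ is the integral of the product of the two periodograms. It is therefore nonnegative and can be computed by FFT. Untruncated estimators of this kind were studied by Robinson (1998) for time series; see also Clifford et al. (1989).

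We say that a covariance function $C$ has a *nonnegative kernel* if
$$C(h)=\int\sum_{x}q_u(x)\,q_u(x+h)\,\mu(du)$$
for a $\sigma$-finite measure $\mu$ and a measurable family of functions $q_u\ge0$. We write $f^*$ for the decreasing rearrangement of $f$ on $(0,1)$.

**Proposition 3.** *In the setting of Proposition 1, suppose that $\Gamma_1$ satisfies (U) and that $F_2$ is absolutely continuous. Then $\sigma^2=\int f_1f_2>0$. Assume one of the following.*

* *(a) $C_1$ and $C_2$ have nonnegative kernels, and $|\Omega_n-\Omega_n|=O(n)$. In this case $\sigma^2=S$, whether finite or not.*
* *(b) The integrals $\int f_1f_2$ and $\int_0^1f_1^*f_2^*$ are both finite or both infinite.*

*Then the following are equivalent:*

1. *$\sigma^2<\infty$;*
2. *$\sqrt n\hat D_n$ has a tight subsequence;*
3. *$\sqrt n\hat D_n$ converges in law to a normal variable.*

*When they hold, the limit is $\mathcal N(0,\sigma^2)$, $\tilde S_n\to\sigma^2$ in probability, and $\tilde T_n\to\mathcal N(0,1)$ in law.*

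**Remark 2.2.** The window condition in (a) holds for all boxes, and for dilations of a fixed bounded region with nonempty interior. Condition (b) holds if one density is bounded, if both are square integrable, or if $f_1\asymp f_2$. It also holds if both are comparable to nonincreasing functions of $\|\lambda\|$, since such functions have nested level sets. By Proposition 2, some condition of this type is needed.

**Remark 2.3.** Fix $\delta$ with $S(\delta):=\sum_{\|h\|\le\delta}C_1(h)C_2(h)>0$. Under the assumptions of Proposition 3, $T_n\to\mathcal N(0,\sigma^2/S(\delta))$ if $\sigma^2<\infty$. Otherwise, the two-sided GcoPS test rejects the true null hypothesis with probability tending to one. An $R$-dependent set has a trivial tail and a bounded spectral density. For two such sets, $\sigma^2=S(\delta)$ when $\delta\ge R$. This recovers the GcoPS theorem and shows that its assumption $S>0$ is automatic.

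## 3 Evaluation on standard models

Covariances with nonnegative kernels are stable under convergent sums with nonnegative weights. They are also stable under products: use the kernels $x\mapsto q_u(x)q'_{u'}(x+z)$, indexed by $(u,u',z)$. In this section the windows are boxes whose sides tend to infinity.

**Boolean models.** Take Poisson germs of intensity $\theta$ in $\mathbb R^d$ and i.i.d. compact grains $\Xi$ with $0<\mathbb E\,\mathrm{vol}(\Xi)<\infty$. The trace of their union on $\mathbb Z^d$ is a factor of i.i.d., with covariance (Chiu et al., 2013)
$$C(h)=(1-p)^2\big(e^{\theta\kappa(h)}-1\big),\qquad \kappa(h)=\mathbb E\int_{[0,1)^d}\sum_x\mathbf 1_\Xi(x+u)\mathbf 1_\Xi(x+h+u)\,du .$$
So (a) holds. *For any two independent Boolean models, $\sqrt n\hat D_n$ is asymptotically normal if and only if $S<\infty$.* For balls whose radii have tails $\asymp r^{-\alpha_i}$, with $\alpha_i>d$, we have $C_i(h)\asymp\|h\|^{d-\alpha_i}$. The criterion is then $\alpha_1+\alpha_2>3d$, which allows both covariances to be non-summable.

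**Gaussian level sets.** Consider an excursion set of a moving average of Gaussian white noise with a nonnegative square-integrable kernel. It is a factor of i.i.d. By Mehler's formula, its covariance is a power series, with nonnegative coefficients, in the Gaussian correlation function. The criterion is again $S<\infty$. This covers the null level-set models simulated by Lavancier et al. (2019), which are not $R$-dependent.

**Equal covariances.** If both sets are weakly mixing, one satisfies (U), and $C_1=C_2=C$, then (b) holds. The criterion is $\sum_hC(h)^2<\infty$. This applies to two independent copies of any translation-invariant extremal Gibbs measure, including at a critical point.

**A set that fails (U).** Let $\Gamma_1=\{(i,j):\xi_i\eta_j=1\}\subset\mathbb Z^2$, where the $\xi_i$ and $\eta_j$ are independent fair signs, and let $\Gamma_2$ be an independent copy. These sets are weakly mixing and have pairwise independent pixels, so $f_1=f_2=1/4$. The sum $\sum X_xY_x$ over a square factorizes, and $4\sqrt n\hat D_n$ tends to a product of two independent standard normals. This law has an unbounded density, hence no non-degenerate Gaussian factor. Thus $g_i$ cannot be replaced by $f_i$ in Proposition 1, and (U) cannot be dropped from Proposition 3.

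## 4 Discussion

The integral $\sigma^2$ measures the Gaussian fluctuation that the overlap of two independent weakly mixing sets cannot avoid. Its finiteness is always necessary for a $\sqrt n$ calibration, and is sufficient under the assumptions of Proposition 3.

Our results are asymptotic. We give no rate of convergence and report no simulations. We do not analyze the data-driven choice of $\delta$ in the GcoPS software. When $\sigma^2=\infty$, we do not determine the right normalization of $\hat D_n$ or the behaviour of $\tilde T_n$.

## Appendix A. Preliminary results

For real fields $A,B$, write $\langle A,B\rangle_n=n^{-1/2}\sum_{x\in\Omega_n}A_xB_x$, and let $\bar A$ be the mean of $A$ over $\Omega_n$. Then
$$\sqrt n\hat D_n=\langle X,Y\rangle_n-\sqrt n\,\bar X\bar Y .$$

Let $K_{n,1}(\lambda)=n^{-1}|\sum_{x\in\Omega_n}e^{ix\cdot\lambda}|^2$ and $K_{n,2}=K_{n,1}*K_{n,1}$. These are even probability densities bounded by $n$. The Fourier coefficients of $K_{n,j}$ are $\gamma_n(h)^j\to1$, so both kernels converge weakly to the point mass at $0$. For spectral densities $a,b$ with covariances $C_a,C_b$, put
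$$s_{n,j}(a,b)=\sum_h\gamma_n(h)^jC_a(h)C_b(h)=\int K_{n,j}\,(a*b).$$
If $A,B$ are independent centered stationary fields with these densities, then $\mathbb E\langle A,B\rangle_n^2=s_{n,1}(a,b)$. Also,
$$s_{n,j}(a,b)\to\int ab\quad\text{if $a*b$ is continuous, for instance if $a$ or $b$ is bounded.}\tag{A.1}$$
If $b\le M$ and $A$ is any square-integrable field independent of $B$, conditioning on $A$ gives, for finite $\Lambda$,
$$\mathbb E\Big(\sum_{x\in\Lambda}A_xB_x\Big)^2\le M\sum_{x\in\Lambda}\mathbb EA_x^2.\tag{A.2}$$

Weak mixing is preserved by independent products, by factors, and by restriction to the shifts in $m\mathbb Z^d$. The mean ergodic theorem along regular windows therefore gives constant limits for all the fields below.

**Lemma 1.** *For $0<t<1$, the field $V=X-X^t$ has a spectral density $g_{1,t}\le1/t$, and $X^t$ has spectral measure $F_1-g_{1,t}\,d\lambda$. If $t'<t$, then $g_{1,t'}\ge g_{1,t}$ a.e.*

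*Proof.* Conditional expectation is the best mean square predictor. So, for finitely supported complex $(a_x)$,
$$\mathbb E\Big|\sum a_xV_x\Big|^2\le\mathbb E\Big|\sum a_xX_x\big(1-t^{-1}\mathbf 1\{U_x\le t\}\big)\Big|^2\le t^{-1}\sum|a_x|^2 .$$
This gives the bound. Every $V_x$ is orthogonal to $L^2(\mathcal Z_t)$. Spectral measures therefore add in the decompositions $X=V+X^t$ and $X-X^{t'}=V+(X^t-X^{t'})$. ∎

Let $H$ denote Shannon entropy, in nats. Let $Q=\{0,\dots,m-1\}^d$, $Q_k=mk+Q$ and $P_k=\bigcup_{j<k}Q_j$, where $\mathbb Z^d$ is ordered lexicographically. For $0\le t<1$, put
$$e(t)=H(X_0\mid\mathcal Z_t),\qquad \mathsf h_t=\lim_{m\to\infty}m^{-d}H(X_Q\mid\mathcal Z_t).$$
The limit exists by subadditivity, and $\mathsf h_0$ is the entropy per pixel of $\Gamma_1$. The function $e$ is nonincreasing, so it has at most countably many discontinuities.

The next lemma says that, once $\mathcal Z_t$ is known, earlier blocks and side information of small entropy barely improve the prediction of a typical pixel.

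**Lemma 2.** *Let $W$ be an integer-valued field, jointly stationary with $(X,U)$, with $H(W_0)<\infty$. Put $\mathcal F_k=\mathcal Z_t\vee\sigma(W)\vee\sigma(X_{P_k})$ and*
$$\varepsilon_m=m^{-d}\sum_{x\in Q}\big\|\mathbb E(X_x\mid\mathcal F_0)-X^t_x\big\|_2^2 .$$
*Then, for $0<\tau<1-t$,*
$$\limsup_{m\to\infty}\varepsilon_m\le e(t)-e(t+\tau)+H(W_0)/\tau .$$

*Proof.* Let $\Lambda$ be a cube made of $\ell^d$ blocks. By the chain rule,
$$H(X_\Lambda\mid\mathcal Z_t)\le|\Lambda|H(W_0)+\sum_{Q_k\subset\Lambda}H(X_{Q_k}\mid\mathcal Z_t,W_\Lambda,X_{P_k\cap\Lambda}).$$
Fix a finite set $E$. All but $o(\ell^d)$ indices $k$ satisfy $mk+E\subset\Lambda$. By stationarity, their terms are at most $H(X_Q\mid\mathcal Z_t,W_E,X_{P_0\cap E})$. The other terms are at most $m^d\log2$. Divide by $\ell^d$, let $\ell\to\infty$, and then let $E\uparrow\mathbb Z^d$. This gives
$$H(X_Q\mid\mathcal F_0)\ge m^d\{\mathsf h_t-H(W_0)\}.\tag{A.3}$$
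Hence $J:=H(X_Q\mid\mathcal Z_t)-H(X_Q\mid\mathcal F_0)\le m^d\{H(W_0)+o(1)\}$.

Let $\Pi\subset\mathbb Z^d$ contain each site with probability $\tau$, independently of the other sites and of everything else. The event $x\in\Pi$ is independent of $\Pi\cap\{y<x\}$, so the chain rule gives
$$H(X_{\Pi\cap Q}\mid\mathcal Z_t,\Pi)=\tau\sum_{x\in Q}H\big(X_x\mid\mathcal Z_t,\Pi,X_{\Pi\cap Q\cap\{y<x\}}\big)\ge\tau m^de(t+\tau).\tag{A.4}$$
For the inequality, condition further on all of $X_\Pi$. The revealed sites then form an independent sample of density $t+\tau-t\tau\le t+\tau$.

On the other hand, subadditivity gives
$$H(X_{\Pi\cap Q}\mid\mathcal F_0,\Pi)\le\tau\sum_{x\in Q}H(X_x\mid\mathcal F_0).$$
The left sides of the last two displays differ by a conditional mutual information. It can only increase when $X_{\Pi\cap Q}$ is replaced by $X_Q$, so it is at most $J$. Therefore
$$\sum_{x\in Q}\{e(t)-H(X_x\mid\mathcal F_0)\}\le m^d\{e(t)-e(t+\tau)\}+J/\tau .$$
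By Pinsker's inequality, each summand is at least $2\|\mathbb E(X_x\mid\mathcal F_0)-X_x^t\|_2^2$. ∎

**Lemma 3.** *(i) If $\mathsf h_0=0$, then $g_1=0$. If $\mathsf h_0>0$, then $g_1>0$ a.e. In particular, (U) implies $\mathsf h_0>0$ and $f_1>0$ a.e.*

*(ii) Condition (U) holds for sets with a trivial tail, for factors of i.i.d., and for sets with completely positive entropy.*

*Proof.* (i) With $t=0$, (A.4) gives $\mathsf h_0\ge\tau e(\tau)$. So $\mathsf h_0=0$ forces $X^\tau=X$ for all $\tau>0$, and $g_1=0$.

Suppose that $\mathsf h_0>0$. Apply (A.3) with $t=0$, $m=1$ and $W_x=\mathbf 1_{\Gamma_1}(x)\mathbf 1\{U_x\le\tau\}$. For small $\tau$, it shows that $X_0$ is not measurable with respect to $\mathcal Z_\tau\vee\sigma(X_y:y<0)$. Hence $X-X^\tau$ has a positive linear prediction error from its lexicographic past. By the theorem of Helson and Lowdenslager (1958), this mean square error equals $\exp\int\log g_{1,\tau}$. So $g_1\ge g_{1,\tau}>0$ a.e.

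(ii) In each case, for every $\varepsilon>0$ there is an integer $k$ such that
$$H(X_E)\ge|E|\{H(X_0)-\varepsilon\}\quad\text{for all finite }E\subset k\mathbb Z^d.\tag{A.5}$$
For a trivial tail, use $H(X_E)\ge|E|\,H(X_0\mid X_y,\|y\|\ge k)$. For a factor of i.i.d., approximate $X$ by a finitely dependent binary factor $X'$. For large $k$,
$$H(X_E)\ge H(X'_E)-|E|H(X_0'\mid X_0)=|E|\{H(X_0)-H(X_0\mid X'_0)\}.$$
For completely positive entropy, (A.5) is the uniform mixing theorem of Rudolph and Weiss (2000).

Let $\Lambda$ be a cube, and let $\mathcal G$ be generated by $U$ and the pixels of $\Lambda$ revealed at level $t$. Given $U$, these pixels have entropy at most $t|\Lambda|\log2$. If $E$ is the trace on $\Lambda$ of a coset of $k\mathbb Z^d$, then
$$\sum_{x\in E}H(X_x\mid\mathcal G)\ge H(X_E\mid\mathcal G)\ge|E|\{H(X_0)-\varepsilon\}-t|\Lambda|\log2 .$$
Sum over the cosets, divide by $|\Lambda|$ and let $\Lambda$ grow. We get $e(t)\ge H(X_0)-\varepsilon-k^dt\log2$. Thus $e(t)\to H(X_0)$ as $t\downarrow0$, and Pinsker's inequality gives (U). ∎

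## Appendix B. Proof of Proposition 1

Let $B$ be a centered stationary square-integrable field with spectral measure $b\,d\lambda+F^{\rm sg}$, where $F^{\rm sg}$ is carried by a symmetric Lebesgue-null set $N$. Let $B^{\rm sg}$ and $B^{[M]}$ be its spectral projections on $N$ and on $\{b\le M\}\setminus N$. They are $L^2$ limits of finite linear filters of $B$, hence factors of $B$.

**Lemma 4.** *Let $\Gamma_1$ be weakly mixing, let $t\in(0,1)$ be a continuity point of $e$, and put $V=X-X^t$. Let $\mathcal E$ be a $\sigma$-field independent of $(X,U)$, and let $B$ be as above, weakly mixing and $\mathcal E$-measurable. Put $w=\int g_{1,t}\,b$. For any $\mathcal Z_t\vee\mathcal E$-measurable variables $R_n$,*
$$\rho\big(\langle V,B\rangle_n+R_n,\ \sqrt w\,\zeta+\langle V,B^{\rm sg}\rangle_n+R_n\big)\to0,$$
*where $\zeta$ is a standard normal variable independent of everything else.*

*Proof.* **Step 1: truncation.** By Lemma 1 and (A.2),
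$$\mathbb E\langle V,B-B^{\rm sg}-B^{[M]}\rangle_n^2\le t^{-1}\int_{\{b>M\}}b .\tag{B.1}$$

**Step 2: the singular term is carried by a field of small entropy.** Let $\eta>0$. Approximating $\mathbf 1_N$ in $L^2(F^{\rm sg}+d\lambda)$ gives a real, even, finitely supported sequence $\psi$ with
$$\int|1-\hat\psi|^2dF^{\rm sg}+\int|\hat\psi|^2\le t\eta^2 .$$
By Lemma 1 and (A.2), $\|(\psi*V)_0\|_2\le\eta$ and $\|\langle V,B^{\rm sg}-\psi*B^{\rm sg}\rangle_n\|_2\le\eta$. Next,
$$\sum_{x\in\Omega_n}V_x(\psi*B^{\rm sg})_x=\sum_h\psi_h\sum_{y\in\Omega_n-h}V_{y+h}B_y^{\rm sg}.$$
By (A.2) and regularity, replacing each $\Omega_n-h$ by $\Omega_n$ changes this sum by $o(\sqrt n)$ in $L^2$. The result is $\sqrt n\langle\psi*V,B^{\rm sg}\rangle_n$.

Take new independent uniform variables $U_x^\circ$ and set $W_x=\lfloor(\psi*V)_x+U_x^\circ\rfloor$. Given $(X,U)$ and $\mathcal E$, the rounding errors $W_x-(\psi*V)_x$ are independent and centered, with variance at most $|(\psi*V)_x|$. Hence
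$$\limsup_n\big\|\langle V,B^{\rm sg}\rangle_n-\langle W,B^{\rm sg}\rangle_n\big\|_2\le\eta+\sqrt\eta\,\|B_0\|_2 .\tag{B.2}$$
Moreover $\mathbb E|W_0|=\mathbb E|(\psi*V)_0|\le\eta$. Gibbs' inequality then gives
$$H(W_0)\le\sqrt\eta+\log\sum_{j\in\mathbb Z}e^{-|j|/\sqrt\eta},$$
which tends to $0$ with $\eta$. Apply Lemma 2 with this $W$, let $\eta\to0$, and then let $\tau\to0$. Since $e$ is continuous at $t$,
$$\lim_{\eta\to0}\limsup_{m\to\infty}\varepsilon_m=0.\tag{B.3}$$

**Step 3: martingale approximation.** For $x\in Q_k$, put $\Delta_x=X_x-\mathbb E(X_x\mid\mathcal F_k)$. Let $\Omega_n'$ be the union of the blocks contained in $\Omega_n$. Regularity gives $|\Omega_n\setminus\Omega_n'|=o(n)$, and the indices of these blocks also form regular windows. Set
$$\xi_k=\sum_{x\in Q_k}\Delta_xB_x^{[M]},\qquad G_n=n^{-1/2}\sum_{Q_k\subset\Omega_n}\xi_k,\qquad w_m=m^{-d}\,\mathbb E\xi_0^2 .$$
The field $B^{[M]}$ has spectral density at most $M$. So (A.2), together with (A.1) for the windows $Q$, gives
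$$\limsup_n\big\|\langle V,B^{[M]}\rangle_n-G_n\big\|_2^2\le M\varepsilon_m,\qquad
\Big|\sqrt{w_m}-\Big(\int_{\{b\le M\}}g_{1,t}\,b\Big)^{1/2}\Big|\le\sqrt{M\varepsilon_m}+o(1),\tag{B.4}$$
where $o(1)$ refers to $m\to\infty$.

**Step 4: conditional limit theorem.** Fix $M,\eta,m$, and put $\mathcal G_k=\mathcal F_k\vee\mathcal E$. By independence, $\mathbb E(\xi_k\mid\mathcal G_k)=0$. Also, $\xi_j$ is $\mathcal G_k$-measurable for $j<k$. Thus $G_n$ is a sum of martingale differences.

The fields $\xi_k$ and $\mathbb E(\xi_k^2\mid\mathcal G_k)$ are stationary and ergodic in $k$. So the sum of the conditional variances of the terms of $G_n$ tends to $w_m$ in $L^1$. The Lindeberg condition holds because $\xi_0\in L^2$. These two conditions imply $G_n\to\mathcal N(0,w_m)$ in law (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance).

The $\sigma$-field $\mathcal H=\mathcal Z_t\vee\sigma(W)\vee\mathcal E$ is contained in every $\mathcal G_k$. If $A_n\in\mathcal H$ and $\mathbb P(A_n)$ stays away from $0$, the martingale property and both conditions persist under $\mathbb P(\cdot\mid A_n)$. It follows that
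$$\mathbb E\big[\mathbf 1_{A_n}(e^{iuG_n}-e^{-u^2w_m/2})\big]\to0$$
for every real $u$ and every sequence $A_n\in\mathcal H$. Hence $\mathbb E(e^{iuG_n}\mid\mathcal H)\to e^{-u^2w_m/2}$ in $L^1$. The conditional law of $G_n$ given $\mathcal H$ therefore converges weakly, in probability, to $\mathcal N(0,w_m)$. Since $R_n'=\langle W,B^{\rm sg}\rangle_n+R_n$ is $\mathcal H$-measurable,
$$\rho\big(G_n+R_n',\ \sqrt{w_m}\,\zeta+R_n'\big)\to0 .$$

By (B.1), (B.2) and (B.4), the upper limit of the distance in the lemma is at most
$$\Big(t^{-1}\int_{\{b>M\}}b\Big)^{1/2}+2\big(\eta+\sqrt\eta\,\|B_0\|_2\big)+\sqrt{M\varepsilon_m}+|\sqrt{w_m}-\sqrt w| .$$
Let $m\to\infty$, then $\eta\to0$, then $M\to\infty$. By (B.3) and (B.4), this bound tends to $0$. ∎

*Proof of Proposition 1.* Define $\mathcal Z_t'$, $Y^t$ and $V'=Y-Y^t$ for $\Gamma_2$, using an independent uniform field $U'$. Choose $t$ at which the functions $e$ of both sets are continuous. By Lemma 1, $\sqrt n\,\bar V$ and $\sqrt n\,\overline{V'}$ are bounded in $L^2$. The means $\bar Y$ and $\overline{X^t}$ tend to $0$. Hence
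$$\sqrt n\hat D_n=\langle V,Y\rangle_n+\langle V',X^t\rangle_n+R_n+o_P(1),\qquad R_n=\langle X^t,Y^t\rangle_n-\sqrt n\,\overline{X^t}\;\overline{Y^t}.$$

Apply Lemma 4 with $B=Y$ and $\mathcal E=\sigma(Y,U')$. The second and third terms are $\mathcal Z_t\vee\mathcal E$-measurable. So $\sqrt n\hat D_n$ is at vanishing $\rho$-distance from
$$\langle V',X^t\rangle_n+\Big[\Big(\int g_{1,t}f_2\Big)^{1/2}\zeta+\langle V,Y^{\rm sg}\rangle_n+R_n\Big].$$

The field $Y^{\rm sg}$ is $\mathcal Z_t'$-measurable. Indeed, choose filters with $\hat\psi\to\mathbf 1_N$ in $L^2(F_2+d\lambda)$. Then $\psi*Y\to Y^{\rm sg}$ and $\psi*V'\to0$ in $L^2$, so $Y^{\rm sg}=\lim\psi*Y^t$. The bracket is therefore measurable with respect to $\mathcal Z'_t\vee\sigma(X,U,\zeta)$.

Apply Lemma 4 again, now to $\Gamma_2$, with $B=X^t$ and $\mathcal E=\sigma(X,U,\zeta)$. By Lemma 1, $b=f_1-g_{1,t}$. We obtain (2.1) for
$$v_t=\int\big\{g_{1,t}f_2+(f_1-g_{1,t})g_{2,t}\big\},$$
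and hence for every smaller variance. The integrand equals $f_1f_2-(f_1-g_{1,t})(f_2-g_{2,t})$. By monotone convergence, $v_t\uparrow\sigma^2$ along a sequence of admissible $t\downarrow0$. Finally,
$$\rho\big(\mathcal N(0,v)*\nu,\ \mathcal N(0,v')*\nu\big)\le|\sqrt v-\sqrt{v'}|$$
uniformly in $\nu$. So (2.1) also holds for $v=\sigma^2$ when this is finite.

For part 1, a trapezoidal test function and (2.1) give
$$\limsup_n\sup_a\mathbb P(|\sqrt n\hat D_n-a|\le r)\le(2r+2)/\sqrt{2\pi v},$$
and $v$ is arbitrary.

For part 2, if $\mathcal N(0,\sigma^2)*\nu_n$ converges along a subsequence, then $\nu_n$ is tight along it. The limit is thus $\mathcal N(0,\sigma^2)*\nu$, whose second moment is $\sigma^2+\int z^2\nu(dz)$. Under the additional assumption, $\sqrt n\hat D_n$ is tight, and Fatou's lemma forces $\nu$ to be the point mass at $0$.

Part 3 follows from $\sigma^2\ge\int g_1g_2$ and Lemma 3(i). ∎

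## Appendix C. Proof of Proposition 2

As for the universal laws of Doeblin (1940), we use one scale for each target law. Let $\Theta,\Theta'$ be independent uniform angles. The laws of $\varphi(\Theta)$, where $\varphi$ is a real trigonometric polynomial without constant term, are weakly dense. To see this, realize a given law by a measurable function of $\Theta$, truncate it, center it by a change on a set of small measure, and take a Fourier partial sum. Choose such polynomials $\varphi_j$, of degrees $k_j\ge1$, so that every law is a subsequential limit of the laws of $\varphi_j(\Theta)$.

**Approximate waves.** Let $\alpha$ be such a polynomial, of degree $k_0$, and let $\omega\in\mathbb R$ and $\epsilon>0$. Give each site $z$ an independent uniform label and an independent uniform angle $\theta_z$. Let $z(x)$ be the site with the smallest label in $x+[-r,r]^d$, and put $\phi_x=\theta_{z(x)}+\omega\,(x_1-z(x)_1)$. This field is stationary and finitely dependent.

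Let $\chi$ be a probability vector on $\mathbb Z^d$ whose Fourier transform is supported in the ball of radius $\epsilon$. The normalized squared moduli of the Fourier coefficients of a narrow bump function will do. Define
$$A_x=\sum_y\chi(y)\,\alpha(\phi_{x-y}+\omega y_1).$$
This is a centered factor of i.i.d., bounded by $\sup|\alpha|$. Its $k$-th harmonic is a centered finitely dependent field filtered by $\chi(y)e^{ik\omega y_1}$. So $A$ has a bounded spectral density, supported within $\epsilon$ of the points $(k\omega,0,\dots,0)$, $0<|k|\le k_0$.

As $r\to\infty$, the function $z(\cdot)$ is constant on any given finite set with probability tending to one. Hence the finite-dimensional laws of $A$ converge to those of the wave $\alpha(\Theta+\omega x_1)$.

**Induction.** We build independent fields $A^j,B^j$ of this type, whose spectral supports are compact, pairwise disjoint and avoid $0$. Let $M_j\ge1$ bound the spectral densities of the partial sums $A^{<j}$ and $B^{<j}$. For an integer $L_j>2k_j$, take the cube of side $L_j$ as the window and put
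$$n_j=L_j^d,\qquad\omega=2\pi/L_j,\qquad\alpha=n_j^{-1/4}\varphi_j,\qquad\beta(\theta)=n_j^{-1/4}\sum_{0<|k|\le k_j}e^{ik\theta}.$$
Let $c_j=\max(\sup|\alpha|,\sup|\beta|)$, with $c_0=p/2$ and $n_0=1$. Choose $L_j$ so large that $n_j>n_{j-1}$, the new frequencies avoid the earlier supports, and
$$c_j\le\frac{c_{j-1}}{2n_{j-1}},\qquad M_jc_j^2\le\frac1j,\qquad M_j\le n_j^{1/4},\qquad\big\|\langle A^{<j},B^{<j}\rangle_{n_j}\big\|_2\le\frac1j .\tag{C.1}$$
The last condition can be met by (A.1), because the supports are disjoint.

The waves $\alpha(\Theta+\omega x_1)$ and $\beta(\Theta'+\omega x_1)$ sum to zero over the cube, and their product $\langle\cdot,\cdot\rangle_{n_j}$ equals $\varphi_j(\Theta-\Theta')$. In the second wave, replace $\omega$ by a very close $\omega'\ne\omega$. The two sets of frequencies are then disjoint. Approximate both waves as above, first choosing $\epsilon$ small and then $r$ large. This gives $A^j,B^j$ with the required supports and with
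$$\rho\big(\langle A^j,B^j\rangle_{n_j},\varphi_j(\Theta)\big)\le1/j,\qquad\|\overline{A^j}\|_2+\|\overline{B^j}\|_2\le n_j^{-1/2}.$$

Put $A=\sum_jA^j$ and $B=\sum_jB^j$. By (C.1), $|A|\le p/2$, $|A^{\ge j}|\le2c_j$ and $|A^{>j}|\le c_j/n_j$, and likewise for $B$. By (A.2), the terms $\langle A^{<j},B^{\ge j}\rangle_{n_j}$ and $\langle A^{\ge j},B^{<j}\rangle_{n_j}$ have second moments at most $4/j$. The term $\langle A^{\ge j},B^{\ge j}\rangle_{n_j}$ differs from $\langle A^j,B^j\rangle_{n_j}$ by $O(n_j^{-1/2})$. Thus
$$\rho\big(\langle A,B\rangle_{n_j},\varphi_j(\Theta)\big)\to0.\tag{C.2}$$

**The sets.** Given $(A,B)$, put $x$ in $\Gamma_1$ with probability $p+A_x$ and in $\Gamma_2$ with probability $p+B_x$, all choices being independent. The two sets are independent factors of i.i.d. By Lemma 3, they satisfy (U) and have positive entropy.

On the $j$-th cube, $\|\bar X\|_2$ and $\|\bar Y\|_2$ are at most $4\sqrt{M_j/n_j}$. So $\sqrt{n_j}\,\bar X\bar Y\to0$ in $L^1$. Given $(A,B)$, the variables $X_xY_x$ are independent and bounded, with means $A_xB_x$. Their average conditional variance tends in probability to
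$$v=\mathbb EX_0^2\,\mathbb EY_0^2-\mathbb EA_0^2\,\mathbb EB_0^2\in(0,p^2].$$
Lindeberg's theorem, applied conditionally, and (C.2) give
$$\rho\big(\sqrt{n_j}\hat D_{n_j},\ \sqrt v\,\zeta+\varphi_j(\Theta)\big)\to0 .$$

Let $a,b$ be the spectral densities of $A,B$. Then $ab=0$, and $f_1-a$ and $f_2-b$ are constant. Therefore
$$\sigma^2=\int f_1f_2=\int f_1\int f_2-\int a\int b=v .$$
This proves the first assertion. In the second, necessity follows from Proposition 1. For sufficiency, choose $p^2$ below the variance of the given Gaussian factor, and absorb the rest of that factor into $\nu$. ∎

## Appendix D. Proof of Proposition 3

Positivity of $\sigma^2$ follows from Lemma 3(i). The implication $3\Rightarrow2$ is clear, and $2\Rightarrow1$ follows from part 1 of Proposition 1.

In case (a), each $f_i$ has the form $\int|\hat q_u|^2\mu(du)$. For nonnegative $q,q'\in\ell^2$, Parseval's identity for the integrable function $\hat q\,\hat q'$ gives, in $[0,\infty]$,
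$$\sum_h\sum_xq(x)q(x+h)\sum_yq'(y)q'(y+h)=\|q*q'\|_2^2=\int|\hat q|^2|\hat q'|^2 .$$
Tonelli's theorem yields $S=\sigma^2$. From now on, assume that $\sigma^2<\infty$.

### D.1 Convergence of the variance

Put $\beta_{i,n}=\max_{j=1,2}\int K_{n,j}f_i$. We claim that
$$s_{n,j}(f_1,f_2)\to\sigma^2\quad(j=1,2),\qquad\beta_{1,n}\beta_{2,n}/n\to0.\tag{D.1}$$
Since $\mathbb E(n\bar X^2\bar Y^2)\le\beta_{1,n}\beta_{2,n}/n$, this gives $n\mathbb E\hat D_n^2\to\sigma^2$. Part 2 of Proposition 1 then proves $1\Rightarrow3$.

*Case (a).* The first limit follows from dominated convergence in the sum over $h$. For fixed $u$, the function $\lambda\mapsto K_{n,1}(\lambda)K_{n,1}(\lambda-u)$ is the squared modulus of a trigonometric polynomial with frequencies in $\Omega_n-\Omega_n$. By Cauchy–Schwarz, it is at most $|\Omega_n-\Omega_n|$ times its integral, which is $K_{n,2}(u)$. As $C_i\ge0$, we have $\beta_{i,n}=\int K_{n,1}f_i$. Splitting $f_1$ at height $M$ gives
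$$\frac{\beta_{1,n}\beta_{2,n}}n\le M\,\mathbb E\bar Y^2+\frac{|\Omega_n-\Omega_n|}{n}\,s_{n,2}\big((f_1-M)_+,f_2\big).$$
The first term tends to $0$. By the first limit in (D.1), and by (A.1) for $\min(f_1,M)$, the last factor tends to $\int(f_1-M)_+f_2$. Let $M\to\infty$.

*Case (b).* Here $\int_0^1f_1^*f_2^*<\infty$. The Hardy–Littlewood rearrangement inequality gives, at every point,
$$0\le f_1*f_2-\min(f_1,M)*f_2\le\int_0^1(f_1^*-M)_+f_2^* .$$
So $f_1*f_2$ is a uniform limit of continuous functions, and (A.1) applies. Since $K_{n,j}$ is a probability density bounded by $n$, we have $\beta_{i,n}\le n\int_0^{1/n}f_i^*$. Chebyshev's integral inequality then gives $\beta_{1,n}\beta_{2,n}/n\le\int_0^{1/n}f_1^*f_2^*\to0$.

### D.2 Consistency of $\tilde S_n$

Let $I_A(\lambda)=n^{-1}|\sum_{x\in\Omega_n}A_xe^{ix\cdot\lambda}|^2$ and $[A,B]_n=(\int I_AI_B)^{1/2}$. This is a seminorm in each argument, and $\tilde S_n=[X-\bar X,Y-\bar Y]_n^2$. Hence
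$$\big|\tilde S_n^{1/2}-[X,Y]_n\big|\le|\bar X|\,[1,Y]_n+|\bar Y|\,[X,1]_n+|\bar X\bar Y|\,[1,1]_n .$$
Each term on the right has second moment at most $\beta_{1,n}\beta_{2,n}/n$. It remains to show that $[X,Y]_n\to\sigma$ in probability.

**Reduction to martingale differences.** Fix a continuity point $t$ of $e$ and a level $M$. Put $B=Y^{[M]}$ and $w=\int_{\{f_2\le M\}}g_{1,t}f_2$. For independent centered stationary fields, $\mathbb E[\cdot,\cdot]_n^2$ equals $s_{n,2}$ of their spectral densities. Additivity of these densities, with (A.1) and (D.1), gives
$$\mathbb E[X^t,Y]_n^2+\mathbb E[V,Y-B]_n^2\to\sigma^2-w .$$
Thus $\limsup_n\mathbb E([X,Y]_n-[V,B]_n)^2\le2(\sigma^2-w)$.

Define $\Delta$, $\Omega_n'$ and $w_m$ as in Step 3 of Lemma 4, with $W=0$. Then $\varepsilon_m\to0$ by Lemma 2, and $w_m\to w$ by (B.4). Put $\Delta'=\Delta\mathbf 1_{\Omega_n'}$. Since $\mathbb EI_B\le M$,
$$\limsup_n\mathbb E[V-\Delta',B]_n^2\le M\varepsilon_m .$$
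So it suffices to prove that $[\Delta',B]_n^2\to w_m$ in probability. The result then follows by letting $m\to\infty$, $M\to\infty$ and $t\downarrow0$.

**The quadratic form.** With $c_n(h)=n^{-1}\sum_{x,x+h\in\Omega_n}B_xB_{x+h}$,
$$[\Delta',B]_n^2=n^{-1}\sum_{x,y\in\Omega_n'}\Delta_x\Delta_y\,c_n(x-y).$$
By the ergodic theorem, the contribution of pairs in the same block tends in probability to
$$m^{-d}\sum_{x,y\in Q}\mathbb E(\Delta_x\Delta_y)\,\mathbb E(B_xB_y)=w_m .$$
The other pairs contribute
$$O_n=\frac2n\sum_{Q_k\subset\Omega_n}\sum_{x\in Q_k}\Delta_x\Sigma_x,\qquad\Sigma_x=\sum_{y\in\Omega_n'\cap P_k}\Delta_y\,c_n(x-y).$$
Given $Y$, both sums are sums of martingale differences indexed by blocks, and $|\Delta_x|\le1$. Orthogonality and Cauchy–Schwarz give $\mathbb E(\Sigma_x^2\mid Y)\le m^d\sum_hc_n(h)^2$, and then
$$\mathbb E(O_n^2\mid Y)\le\frac{4m^{2d}}n\sum_hc_n(h)^2=\frac{4m^{2d}}n\int I_B^2\le4m^{2d}\,c_n(0)\,\frac{\sup I_B}{n}.$$

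We finish with van der Corput's argument. Let $E$ be a cube. Average the Fourier sum of $B\mathbf 1_{\Omega_n}$ over shifts of its index by elements of $E$, and apply Cauchy–Schwarz. This gives
$$\frac{\sup I_B}{n}\le\frac{|\Omega_n-E|}{n}\,|E|^{-2}\sum_{y,y'\in E}|c_n(y-y')| .$$
The right side tends in probability to $|E|^{-2}\sum_{y,y'\in E}|\mathbb EB_yB_{y'}|$. This is arbitrarily small for large $E$, by the Riemann–Lebesgue lemma. Since $c_n(0)$ is bounded in probability, $O_n\to0$ in probability.

Hence $\tilde S_n\to\sigma^2$ in probability, and Slutsky's lemma gives the limit of $\tilde T_n$. ∎

## References

Betken, A. and Dehling, H. (2021). Test for independence of long-range dependent time series using distance covariance. arXiv:2107.03041.

Björklund, M. (2026). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.

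Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10, 1047–1050.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.* 41, 1299–1317.

Chiu, S. N., Stoyan, D., Kendall, W. S. and Mecke, J. (2013). *Stochastic Geometry and its Applications*, 3rd ed. Wiley.

Clifford, P., Richardson, S. and Hémon, D. (1989). Assessing the significance of the correlation between two spatial processes. *Biometrics* 45, 123–134.

Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Related Fields* 110, 397–426.

Doeblin, W. (1940). Sur l'ensemble de puissances d'une loi de probabilité. *Studia Math.* 9, 71–96.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68, 7423–7426.

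El Machkouri, M., Volný, D. and Wu, W. B. (2013). A central limit theorem for stationary random fields. *Stochastic Process. Appl.* 123, 1–14.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 737–755.

Giraitis, L. and Surgailis, D. (1990). A central limit theorem for quadratic forms in strongly dependent linear variables and its application to asymptotical normality of Whittle's estimate. *Probab. Theory Related Fields* 86, 87–104.

Galicza, P. and Pete, G. (2024). Sparse reconstruction in spin systems II: Ising and other factor of IID measures. arXiv:2406.09232. (Condition (U) and Lemma 3(ii) are close to Szegedy's sparse tail triviality and to his entropy proof of it for factors of i.i.d., both presented there.)

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

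Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Helson, H. and Lowdenslager, D. (1958). Prediction theory and Fourier series in several variables. *Acta Math.* 99, 165–202.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* 11, 809–813.

Kieffer, J. C. (1975). A generalized Shannon–McMillan theorem for the action of an amenable group on a probability space. *Ann. Probab.* 3, 1031–1037.

Lavancier, F., Pécot, T., Zengzhen, L. and Kervrann, C. (2019). Testing independence between two random sets for the analysis of colocalization in bio-imaging. arXiv:1907.05386.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Peligrad, M. (2020). A new CLT for additive functionals of Markov chains. *Stochastic Process. Appl.* 130, 5695–5708.

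Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.* 38, 2009–2022.

Peligrad, M. and Zhang, N. (2019). Central limit theorem for Fourier transform and periodogram of random fields. *Bernoulli* 25, 499–520.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA 2012*, 373–387.

Robinson, P. M. (1998). Inference-without-smoothing in the presence of nonparametric autocorrelation. *Econometrica* 66, 1163–1182.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.* 25, 77–104.

Rudolph, D. J. and Weiss, B. (2000). Entropy and mixing for amenable group actions. *Ann. of Math.* 151, 1119–1150.
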